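# A Two-Thirds Law for $\ell_\infty$ Black-box Attacks Guided by a Transfer-based Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior-guided random gradient-free (PRGF) estimators combine a surrogate gradient with queries to a black-box model. They are tuned for Euclidean accuracy, yet an $\ell_\infty$ attack keeps only the signs of the estimate. We ask how the queries should be spent when the signs are what matter. We prove a water-filling upper bound for all adaptive strategies and attain it asymptotically with a simple algorithm. The algorithm queries only coordinates on which the current estimate is *small*. For a surrogate with a regular coordinate profile in dimension $D$, and $1\ll q\ll D$ queries, the best relative improvement over the transfer step has order $(q/D)^{2/3}$. PRGF and all other isotropic estimators improve it by only $O(q/D)$. We determine the leading constant with and without adaptivity. The upper bound is proved for a Gaussian residual, while the algorithm needs only moment conditions and has a guarantee for individual gradients. The same queries are asymptotically optimal under every $\ell_p$ norm with $p\ge2$.

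## 1 Introduction

A black-box attacker has two sources of information about the gradient $g$ of a target model. A surrogate model supplies a direction $v$ correlated with $g$, and each finite-difference query supplies one inner product $u^\top g$. Dong, Cheng, Pang, Su and Zhu [1], extending [2], combine the two by biased sampling (PRGF-BS) and gradient averaging (PRGF-GA). They optimize both methods for a squared $\ell_2$ error, and use them under the $\ell_2$ and $\ell_\infty$ norms alike.

Under the $\ell_\infty$ norm, however, a query is useful only if it can change a sign. The coordinates of $v$ show which signs are in doubt. PRGF treats all directions orthogonal to $v$ alike, so its queries ignore this information. We therefore ask: *given a transfer-based prior and $q$ queries, what is the best $\ell_\infty$ step, and which queries produce it?*

The answer differs from PRGF in its rate as well as its design. Our contributions are as follows.

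1. We bound the gain of every adaptive strategy by a water-filling formula, valid for every prior vector and every budget (Theorem 1).
2. We give an algorithm, PRGF-WF, that attains this bound up to a factor $1-o(1)$ for all independent residuals with bounded fourth moment (Theorem 2).
3. We derive a two-thirds law with sharp constants (Theorem 3). For a prior of fixed quality, isotropic estimators need $\Omega(q^{2/3}D^{1/3})$ queries to match what PRGF-WF gains from $q$. The best non-adaptive design needs about $1.69q$.
4. We extend the guarantee to individual gradients (Theorem 4) and the optimality result to all $p\ge2$ (Theorem 5).

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 give the results and their extensions. Section 6 evaluates the formulas, and Section 7 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Adversarial Setup

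Let $g\in\mathbb R^D$ be the gradient of the attack loss at the current input. A projected gradient attack [3] moves along a step $s$ with $\|s\|_p\le1$, and the first-order increase of the loss is proportional to the *payoff* $g^\top s$. For $p=\infty$ the usual step is the sign of a gradient estimate. Like the theory in [1], we study one estimation step in the limit of exact finite differences, so a query $u$ returns $u^\top g$.

### 2.2 Black-box Attacks with Priors

Ilyas et al. [4] show that standard estimators are nearly optimal in a least-squares sense, and argue that further progress requires priors. Guided evolutionary strategies [5] and PRGF [1, 2] use a surrogate gradient as the prior. Meier et al. [6] and Cheng, Wu and Zhu [7] show that projecting onto the queried subspace maximizes the cosine similarity, and [7] proves convergence rates. Recently, Ryabchenko, Qian and Mou [8] used the prior as a control variate. All of these analyses are Euclidean.

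SignHunter [9] estimates gradient signs directly, without a surrogate. Maiti, Xu and Jamieson [10] study adaptivity for linear optimization over the cube and other sets, where the difficulty comes from observation noise. We are not aware of earlier work on the optimal $\ell_\infty$ value of queries in the presence of a prior.

### 2.3 Related Ideas from Other Fields

Allocating measurements unevenly among decisions is a classical theme [11, 12]. Our non-adaptive optimum reflects the non-concave value of information studied by Frazier and Powell [11]. For a single coordinate, stopping at a two-sided threshold is the Wald-type rule of Graversen and Peskir [13]. A random walk that freezes coordinates at the boundary of a cube is due to Lovett and Meka [14]. We control adaptivity by counting transcripts, as in Dwork et al. [15]. The new difficulty here is that there are far fewer queries than signs to be changed, so every query must serve many coordinates.

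## 3 Step Estimation Framework

Write $g=m+z$, where the prior mean $m$ is known. The residual $z$ has independent coordinates with
$$\mathbb Ez_i=0,\qquad \mathbb Ez_i^2=\sigma^2,\qquad \mathbb Ez_i^4\le\nu\sigma^4. \tag{1}$$
The *Gaussian model* is $z\sim N(0,\sigma^2\mathbf I)$. A unit transfer gradient $v$ of quality $\alpha$ corresponds to $m=\alpha v$ and $\sigma^2=(1-\alpha^2)/D$. Then $\mathbb E\|g\|_2^2=1$ and $\mathbb E\,v^\top g=\alpha$.

A *strategy* makes at most $q$ queries, where $1\le q\le D$, and outputs $s\in[-1,1]^D$. It may be adaptive and randomized. The transfer step $\operatorname{sign}(m)$, with $\operatorname{sign}(0)=1$, has expected payoff $\|m\|_1$. We measure a strategy by its *gain*
$$\mathbb E\,g^\top s-\|m\|_1 .$$
Randomized rounding turns any $s$ into a sign vector with the same expected payoff. Throughout, $B=q\sigma^2$, and $C$ denotes an absolute constant.

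The following fact is standard.

**Lemma 1.** *(Proof in Appendix A.1) In the Gaussian model, we may assume that a strategy makes exactly $q$ orthonormal queries. If $P$ projects onto their span, the posterior mean is $\bar g=m+Pz$. Moreover, $\mathbb E\bar g=m$ and $\mathbb E\|\bar g-m\|_2^2=B$.*

Thus every orthonormal design has the same mean squared error $(D-q)\sigma^2$. That criterion cannot distinguish one design from another, but the gain can.

## 4 Methods

### 4.1 The Water-Filling Limit

Define the *water level* $b>0$ and the quantity $G$ by
$$\sum_{i=1}^D(b^2-m_i^2)_+=B,\qquad G=\sum_{i=1}^D(b-|m_i|)_+ . \tag{2}$$
Note that $B/(2b)\le G\le B/b$.

**Theorem 1.** *(Proof in Appendix A.2) In the Gaussian model, every strategy has gain at most $G$.*

The queries supply a total variance $B$ to the coordinates of the posterior mean. The ideal use of this variance is to bring every small coordinate to magnitude exactly $b$ and to leave the others alone.

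### 4.2 PRGF with Water-Filling

Our algorithm imitates this ideal. It runs a random gradient-free estimator on the small coordinates and freezes each one when it crosses the water level. Fix an integer $K\ge3$, and let $\psi$ round a number toward zero onto the grid $\{j\sigma/K: j\in\mathbb Z,\ |j|\le K^2\}$.

> **Algorithm 1.** Prior-guided random gradient-free algorithm based on water-filling (PRGF-WF)
>
> **Input:** $m,\sigma,q,K$. **Output:** a step $s\in[-1,1]^D$.
>
> 1. Compute $b$ from (2). Set $N=B/b^2$, $n=\lceil N/K\rceil$ and $I_0=\{i:|m_i|<b\}$.
> 2. Let $I$ consist of the $k=\min\{|I_0|,\lceil KN\rceil\}$ coordinates with the smallest $|m_i|$.
> 3. Define $\beta>0$ by $\sum_{i\in I}(\beta^2-m_i^2)=B$. Set $L=\beta+K\sigma/\sqrt n$ and $\hat g\leftarrow m_I$.
> 4. For $t=1,\dots,q$:
>    - Let $A_t=\{i\in I:|\hat g_i|\le\beta\}$. If $|A_t|<n$, leave the loop.
>    - Let $u_t$ have independent uniform entries $\pm|A_t|^{-1/2}$ on $A_t$, and zeros elsewhere.
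>    - Query $\xi_t=u_t^\top g$ and update $\hat g\leftarrow\hat g+\psi(\xi_t)u_t$.
> 5. Return $s_i=\hat g_i/L$ for $i\in I$, and $s_i=\operatorname{sign}(m_i)$ otherwise.

The cap on $k$ matters only when very many $|m_i|$ lie just below $b$. When the cap is inactive, $I=I_0$ and $\beta=b$.

**Theorem 2.** *(Proof in Appendices A.3 and A.4) Suppose that $q\ge K^7$ and $b\le\sigma/K^2$. For every $m$ and every residual satisfying (1), the gain of PRGF-WF is at least*
$$\left(1-\frac{C\sqrt\nu}{K}\right)G .$$

The proof starts from an identity that holds for every gradient:
$$g_I^\top(\hat g-m_I)=\sum_t\psi(\xi_t)\,\xi_t\ \ge\ \sum_t\psi(\xi_t)^2 .$$
The answers themselves certify the progress. The danger is that $A_t$ depends on $g$, and might come to consist of coordinates where $g$ is unusually small. Rounding excludes this by limiting the number of possible active sets.

**Remark 1.** Fix $\nu\ge3$, and let $q\to\infty$ and $b/\sigma\to0$. By Theorems 1 and 2, the minimax gain over the class (1) is $(1+o(1))G$, and the Gaussian residual is asymptotically least favourable. Some condition on $b/\sigma$ is necessary. For $m=0$ and $q=D$ we have $G=\sigma D$, whereas full knowledge of a Gaussian $g$ gains only $\sqrt{2/\pi}\,\sigma D$.

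### 4.3 Non-adaptive Queries

When all queries are chosen in advance, the optimum has an exact description. For a standard normal $Z$, let $\Gamma(a,t)=\mathbb E(\sqrt t\,|Z|-a)_+$.

**Proposition 1.** *(Proof in Appendix A.5) In the Gaussian model, the largest gain of a non-adaptive strategy is*
$$\max\Big\{\sum_i\Gamma(|m_i|,\sigma^2\tau_i):\ \tau\in[0,1]^D,\ \sum_i\tau_i=q\Big\}.$$

**Remark 2.** For $m=0$ this maximum is $\sqrt{2/\pi}\,\sigma\sqrt{qD}$, while $G=\sigma\sqrt{qD}$. So even without a prior, adaptivity saves a factor $\pi/2$ in queries when $1\ll q\ll D$.

### 4.4 Comparisons with PRGF-BS and PRGF-GA

Call a strategy *isotropic* if all its queries lie in $\operatorname{span}(v,\gamma_1,\dots,\gamma_q)$, where the $\gamma_j$ are independent uniformly random directions, independent of $g$. Its output may be arbitrary. This class contains PRGF-BS and PRGF-GA without the data-dependent prior, including their queries for estimating $\alpha$. It also contains the estimators of [5–8] with a single prior direction.

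Let $m=\alpha v$ and $\sigma^2=(1-\alpha^2)/D$, where $0<\alpha\le\alpha_0$ for a fixed $\alpha_0<1$. The relevant parameter is
$$\theta=\frac{B}{\alpha^2}=\frac{1-\alpha^2}{\alpha^2}\cdot\frac qD .$$
Let $F_D$ be the empirical distribution function of the numbers $a_i=\sqrt D\,|v_i|$. We call the profile *regular* if, for a fixed distribution function $F$ and some $\kappa>0$,
$$\sup_t|F_D(t)-F(t)|=O(D^{-1/2}),\qquad F(t)=\kappa t+o(t)\ \text{ as } t\downarrow0. \tag{3}$$
For a uniformly random $v$, this holds in probability with $\kappa=\sqrt{2/\pi}$.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail. Let $w_0\approx0.612$ be the root in $(0,1)$ of $\varphi(w)=2w\bar\Phi(w)$, and set
$$J=\int_0^{w_0}\varphi(w)^3(1-w^2)\,dw\approx0.0292 .$$

**Theorem 3 (two-thirds law).** *(Proof in Appendix A.6) Assume the Gaussian model and (3), and let $q\to\infty$ and $\theta\to0$. In units of $\alpha\sqrt D$:*

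1. *every isotropic strategy has gain at most $(1+o(1))\,\kappa\theta/2$;*
2. *the best non-adaptive gain is $(1+o(1))\,\frac32(\kappa J)^{1/3}\,\theta^{2/3}$;*
3. *the best gain of any strategy is $(1+o(1))\,\frac32(\kappa/12)^{1/3}\,\theta^{2/3}$, and PRGF-WF attains it.*

**Remark 3.** The transfer step has payoff $\Theta(\alpha\sqrt D)$. Improving it by a small fraction $\gamma$ therefore takes $\Theta(\gamma^{3/2}\alpha^2D)$ queries, in the regime where this number is large. Isotropic strategies need $\Omega(\gamma\alpha^2D)$. Giving up adaptivity costs only a factor $(12J)^{-1/2}\approx1.69$ in queries.

**Remark 4.** An elementary design explains the exponent. Split a set $S$ of coordinates into $q$ equal buckets, and query a random sign vector on each. On each bucket, step along that vector times the sign of its answer. Szarek's inequality [17] states that $\mathbb E|\sum_i\epsilon_ic_i|\ge\|c\|_2/\sqrt2$ for independent uniform signs $\epsilon_i$. Hence, for *every* $g$, the expected payoff on $S$ is at least $\sqrt{q/(2|S|)}\,\|g_S\|_1$.

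If the $|g_i|$ are of order $\sigma$, this is of order $\sigma\sqrt{q|S|}$. Abandoning a regular prior on its $|S|$ smallest coordinates costs order $\alpha|S|^2/D^{3/2}$. The two balance at $|S|\asymp\theta^{1/3}D$.

## 5 Extensions

### 5.1 Individual Gradients

The guarantee of PRGF-WF does not require a random gradient. Sort $I$ by $|m_i|$, and split it into consecutive *bands* with between $n$ and $2n$ elements each. Start the loop from the vector $\hat g^0$ obtained from $m_I$ by lowering each magnitude to the smallest one in its band. Let $s^0$ be the output of Step 5 applied to $\hat g^0$, and let $c=\operatorname{sign}(m)-s^0$.

**Theorem 4.** *(Proof in Appendix A.7) Suppose that $q\ge K^7$, $b\le\sigma/K^2$ and $\nu\ge1$. Let $g$ be any fixed vector such that, on each band, the average of $g_i^2$ is at least $(1-1/K)\sigma^2$ and the average of $g_i^4$ is at most $\nu\sigma^4$. Then, in expectation over the random signs only,*
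$$\mathbb E\,g^\top s-g^\top\operatorname{sign}(m)\ \ge\ \left(1-\frac{C\sqrt\nu}{K}\right)G-c^\top(g-m).$$
*The vector $c$ is fixed before the loop starts and satisfies $\sigma\|c\|_2\le3G/K^3$.*

Nothing is assumed about $g$ outside $I$, or about how $m$ and $\sigma$ were obtained. They may be estimated as in [1, Section 4.3]. The vector $m$ may also be the projection onto several surrogate gradients from [1, Section 5.2].

### 5.2 Other Norms

Let $2\le p\le\infty$ and $1/p+1/r=1$. Under the constraint $\|s\|_p\le1$, the gain is $\mathbb E\,g^\top s-\|m\|_r$. Define
$$m_i^\star=\max(|m_i|,b),\qquad G_p=\|m^\star\|_r-\|m\|_r .$$
Replace Step 5 by $s=\tilde s/U^{1/p}$, where
$$\tilde s_i=\begin{cases}L^{r-2}\hat g_i,& i\in I,\\ \operatorname{sign}(m_i)|m_i|^{r-1},& i\notin I,\end{cases}\qquad U=kL^r+\sum_{i\notin I}|m_i|^r. \tag{4}$$
For $p=\infty$ this is the original Step 5.

**Theorem 5.** *(Proof in Appendices A.2 and A.4) Theorems 1 and 2 hold under the $\ell_p$ norm with $G_p$ in place of $G$. In the setting of Theorem 3, $G_p/\|m\|_r\asymp\theta^{(1+r)/3}$.*

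The queries do not depend on $p$, so a single run is asymptotically optimal for all these norms. The exponent moves from $1$ at $p=2$ to $2/3$ at $p=\infty$.

## 6 Numerical Illustration

We ran no attack experiments. The table evaluates the leading terms of Theorem 3 at the ImageNet scale of [1], namely $D=270{,}000$ and $q=50$, for a Gaussian profile. Entries are gains relative to the payoff of the transfer step.

| $\alpha$ | $\theta$ | Isotropic bound | Best non-adaptive | Adaptive bound |
|---|---|---|---|---|
| 0.1 | 0.0183 | 0.92% | 3.7% | 5.3% |
| 0.3 | 0.0019 | 0.094% | 0.82% | 1.2% |

The error term in Theorem 2 is not optimized and is uninformative at $q=50$, so the last column should be read as a ceiling. The non-adaptive optimum in Proposition 1 is attained exactly at every budget.

## 7 Conclusion

For an $\ell_\infty$ attack, a transfer-based prior tells the attacker both where to step and where to query. Querying the coordinates on which it is weakest raises the gain from order $q/D$ to order $(q/D)^{2/3}$, and water-filling gives the optimal constant. These results concern the first-order payoff of a single step. We have not determined the adaptive optimum when $b$ is comparable to $\sigma$, nor the effect on iterative attacks against nonlinear models.

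## Appendix A: Proofs

### A.1 Proof of Lemma 1

Condition on the random seed of the strategy. No information is lost by orthonormalizing the queries, replacing redundant ones by new directions, and adding queries until there are $q$.

By induction, given the first $t-1$ answers, $z-\sum_{j<t}(u_j^\top z)u_j$ is a centred Gaussian vector with covariance $\sigma^2(\mathbf I-\sum_{j<t}u_ju_j^\top)$. So $u_t^\top z$ is $N(0,\sigma^2)$ given the past, and $\bar g=m+\sum_t(u_t^\top z)u_t$. The claims follow. ∎

### A.2 Proof of Theorem 1 and the Upper Bound in Theorem 5

Theorem 1 is the case $r=1$. Let $d_i=\operatorname{Var}(\bar g_i)$, so that $\sum_id_i=B$. By Hölder's and Jensen's inequalities,
$$\mathbb E\,g^\top s=\mathbb E\,\bar g^\top s\le\mathbb E\|\bar g\|_r\le\Big(\sum_i(m_i^2+d_i)^{r/2}\Big)^{1/r}.$$
Since $y\mapsto y^{r/2}$ is concave,
$$(m_i^2+d_i)^{r/2}\le(m_i^\star)^r+\tfrac r2(m_i^\star)^{r-2}\big[m_i^2+d_i-(m_i^\star)^2\big].$$
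If $|m_i|\le b$, then $m_i^\star=b$. Otherwise the bracket equals $d_i\ge0$, and $(m_i^\star)^{r-2}\le b^{r-2}$. In both cases we may replace $(m_i^\star)^{r-2}$ by $b^{r-2}$. The brackets sum to zero by (2), so $\mathbb E\,g^\top s\le\|m^\star\|_r$. ∎

### A.3 Analysis of the Loop

Assume $q\ge K^7$ and $b\le\sigma/K^2$. Then
$$N\ge qK^4,\quad \frac NK\le n\le\frac{2N}K,\quad n\le k\le2KN,\quad b^2\le\beta^2\le\Big(1+\frac1K\Big)b^2,\quad L-\beta\le\frac b{K^2}. \tag{5}$$
Here $k\ge n$ because $|I_0|b^2\ge B$. If $I=I_0$, then $\beta=b$. Otherwise $k\ge KN$ and
$$k(\beta^2-b^2)=\sum_{i\in I_0\setminus I}(b^2-m_i^2)\le B, \tag{6}$$
which gives the bound on $\beta$. Finally, $L-\beta\le K^{3/2}\sigma/\sqrt N=K^{3/2}b/\sqrt q\le b/K^2$.

**Lemma 2.** *Start the loop from any fixed $\hat g^0\in\mathbb R^I$ with $|\hat g_i^0|\le|m_i|$. Let $g$ be independent of the random signs. Suppose that for some $\nu'\ge1$, all $A\subseteq I$ and all $\lambda\ge0$,*
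$$\mathbb E\exp\Big(\lambda\sum_{i\in A}\big[(1-\tfrac1K)\sigma^2-g_i^2\big]\Big)\le\exp\big(\lambda^2\nu'\sigma^4|A|/2\big). \tag{7}$$
*Then the final $\hat g$ satisfies $\|\hat g\|_\infty\le L$ and*
$$\mathbb E\,g_I^\top(\hat g-\hat g^0)\ge(1-\varepsilon)B,\qquad \varepsilon=13\sqrt{\nu'}/K .$$

*Proof.* A coordinate moves only while its magnitude is at most $\beta$, and each move is at most $K\sigma/\sqrt n$. Hence $\|\hat g\|_\infty\le L$.

Let $T$ be the number of queries made, and let $\hat g^t$ be the estimate after $t$ queries. Put $y_t=\psi(\xi_t)$ and $Y=\sum_{t\le T}y_t^2$. Since $y_t\xi_t\ge y_t^2$, we have $g_I^\top(\hat g-\hat g^0)\ge Y$. It remains to bound $\mathbb EY$ from below. Let $\mathcal F_t$ be generated by $g$ and the signs of the first $t$ rounds.

*The case $T<q$.* Fewer than $n$ coordinates remain active, so $\|\hat g\|_2^2\ge(k-n)\beta^2$. Also $\|\hat g^0\|_2^2\le k\beta^2-B$. Expanding the updates gives
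$$\|\hat g\|_2^2-\|\hat g^0\|_2^2\le Y+R,\qquad R=2K\sigma\sum_{t\le T}|u_t^\top\hat g^{t-1}| .$$
Thus $Y\ge B-n\beta^2-R$ in this case.

*The case $T=q$.* Given $\mathcal F_{t-1}$, the answer $\xi_t$ is a Rademacher sum with variance $\sigma_t^2=\|g_{A_t}\|_2^2/|A_t|$ and fourth moment at most $3\sigma_t^4$. For every real $\xi$,
$$\psi(\xi)^2\ge\xi^2-\frac{2\sigma|\xi|}K-\frac{\xi^4}{K^2\sigma^2}.$$
Indeed, the rounding error is at most $\sigma/K$ when $|\xi|\le K\sigma$, and otherwise the right side is negative. Apply this to $\xi_t\min(1,\sigma/\sigma_t)$. Since $|\psi(\xi)|$ is nondecreasing in $|\xi|$ and $K\ge3$,
$$e_t:=\mathbb E[y_t^2\mid\mathcal F_{t-1}]\ge\min(\sigma_t^2,\sigma^2)-3\sigma^2/K .$$
Define
$$M=\sum_{t\le T}(y_t^2-e_t),\qquad \Delta=\max_{t\le T}\big((1-\tfrac1K)\sigma^2-\sigma_t^2\big)_+ .$$
Then $Y\ge(1-4/K)B-|M|-q\Delta$ in this case.

*The error terms.* In both cases,
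$$Y\ge B-4B/K-n\beta^2-R-|M|-q\Delta .$$
By (5), $n\beta^2\le3B/K$. The conditional second moment of $u_t^\top\hat g^{t-1}$ is at most $\beta^2$, so $\mathbb ER\le2K\sigma q\beta\le3B/K$. The martingale $M$ has increments bounded by $K^2\sigma^2$, so $\mathbb E|M|\le K^2\sigma^2\sqrt q\le B/K$.

To bound $\Delta$, draw signs for all rounds and all coordinates in advance, and condition on them. The set $A_t$ is then determined by $y_1,\dots,y_{t-1}$, each of which takes $W=2K^2+1$ values. So all queried sets belong to a family of fewer than $W^q$ sets. This family does not depend on $g$, and each of its sets has at least $n$ elements. By Jensen's inequality and (7),
$$e^{\lambda\mathbb E\Delta}\le W^q\exp\big(\lambda^2\nu'\sigma^4/(2n)\big)\qquad\text{for all }\lambda\ge0 .$$
Optimizing over $\lambda$ gives $\mathbb E\Delta\le\sigma^2\sqrt{2\nu'q\log W/n}$. Since $q/n\le K^{-3}$ and $\log W\le K$, we get $q\,\mathbb E\Delta\le\sqrt{2\nu'}\,B/K$.

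The errors add up to at most $(11+\sqrt{2\nu'})B/K\le\varepsilon B$. ∎

### A.4 Proof of Theorem 2 and the Lower Bound in Theorem 5

For $i\in I$ we have $|m_i|\le\sigma/9$. Hence $\mathbb Eg_i^2\ge\sigma^2$ and, by Minkowski's inequality, $\mathbb Eg_i^4\le2\nu\sigma^4$. For any random variable $X\ge0$ and $\lambda\ge0$,
$$\mathbb Ee^{-\lambda X}\le\exp\big(-\lambda\mathbb EX+\lambda^2\mathbb EX^2/2\big). \tag{8}$$
By independence, (7) holds with $\nu'=2\nu$. Lemma 2 gives $\|\hat g\|_\infty\le L$, so the step defined by (4) satisfies $\|s\|_p\le1$.

Put $U^\star=\|m^\star\|_r^r$ and $\Lambda=Bb^{r-2}$.

*Step 1: the payoff of $\tilde s$.* By Lemma 2 and the identity $\|m_I\|_2^2+B=k\beta^2$,
$$\mathbb E\,g^\top\tilde s\ge L^{r-2}(k\beta^2-\varepsilon B)+\sum_{i\notin I}|m_i|^r. \tag{9}$$
By (5), $k(L^2-\beta^2)\le8B/K$. So the right side is at least $U-E_1$, where $E_1=(8/K+\varepsilon)\Lambda$.

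*Step 2: comparing $U$ with $U^\star$.* We claim that $U\ge U^\star-E_2$, where $E_2=3\Lambda/(2K)$. This is clear if $I=I_0$.

Otherwise let $a=\max_{i\in I}|m_i|$. Since $k(b^2-a^2)\le B$ and $k\ge KN$, we have $a^2\ge(1-1/K)b^2$. Concavity of $y^{r/2}$ and (6) give
$$U-U^\star\ge k(\beta^r-b^r)-\sum_{i\in I_0\setminus I}(b^r-|m_i|^r)\ge-\tfrac r2\,(a^{r-2}-\beta^{r-2})\,B .$$
Here $a^{r-2}\le(1+\frac1K)b^{r-2}$ and $\beta^{r-2}\ge(1-\frac1{2K})b^{r-2}$, which proves the claim.

*Step 3: normalization.* We have $U^\star\ge|I_0|b^r\ge\Lambda$, so $E_2\le U^\star/2$. The function $U\mapsto U^{1/r}-E_1U^{-1/p}$ is increasing. Evaluating it at $U^\star-E_2$ gives
$$\mathbb E\,g^\top s\ge\|m^\star\|_r-(E_2+2E_1)(U^\star)^{-1/p}.$$
Concavity of $y^{1/r}$ and of $y^{r/2}$ gives
$$G_p\ge\tfrac1r(U^\star)^{-1/p}\big(U^\star-\|m\|_r^r\big)\ge\tfrac12\Lambda(U^\star)^{-1/p}.$$
The gain is therefore at least $(1-35/K-4\varepsilon)G_p$. ∎

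### A.5 Proof of Proposition 1

For a fixed projection $P$, the best step is $\operatorname{sign}(\bar g)$, and $\bar g_i\sim N(m_i,\sigma^2P_{ii})$. Since $\frac12(|a+y|+|a-y|)=a+(|y|-a)_+$ for $a\ge0$, the gain is $\sum_i\Gamma(|m_i|,\sigma^2P_{ii})$.

By the Schur–Horn theorem [16], the diagonals of real orthogonal projections of rank $q$ are exactly the vectors in $[0,1]^D$ with sum $q$. Randomizing $P$ cannot increase the maximum. ∎

### A.6 Proof of Theorem 3 and the Exponent in Theorem 5

Write $\langle\cdot\rangle$ for the average over $i$. Measure coordinates in units of $\alpha/\sqrt D$. Then $|m_i|$ becomes $a_i$, the variance budget becomes an average of $\theta$ per coordinate, and the gain in units of $\alpha\sqrt D$ becomes an average over coordinates. Note that $\theta D\ge q(1-\alpha_0^2)\to\infty$.

Let $\phi\ge0$ be bounded, nonincreasing and supported in $[0,1]$. If $\delta\to0$ and $\delta\sqrt D\to\infty$, then
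$$\langle\phi(a_i/\delta)\rangle=\kappa\delta\int_0^1\phi+o(\delta). \tag{10}$$
For indicators of intervals starting at $0$, this holds uniformly by (3). The general case follows by integrating over the level sets of $\phi$. Every $\delta$ below has order $\theta^{1/3}$, so (10) applies.

*Part 3.* Write $b=\alpha\delta/\sqrt D$. Equation (2) becomes $\langle(\delta^2-a_i^2)_+\rangle=\theta$. The left side is increasing in $\delta$, and by (10) it is asymptotic to $\frac23\kappa\delta^3$. Hence $\delta\sim(3\theta/(2\kappa))^{1/3}$, and
$$\frac{G}{\alpha\sqrt D}=\langle(\delta-a_i)_+\rangle\sim\frac{\kappa\delta^2}2\sim\frac32\Big(\frac\kappa{12}\Big)^{1/3}\theta^{2/3}.$$
Also $b/\sigma=\alpha\delta/\sqrt{1-\alpha^2}\to0$. So Theorems 1 and 2 apply with $K\to\infty$ sufficiently slowly.

Similarly, $\langle(\delta^r-a_i^r)_+\rangle\asymp\delta^{1+r}$. Moreover $\langle a_i^r\rangle\asymp1$, by (3) and $\langle a_i^2\rangle=1$. This gives the exponent in Theorem 5.

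*Part 2.* Let $H(a)=\max_{t\ge0}[\Gamma(a,t)-t]$. With $w=a/\sqrt t$,
$$\Gamma=2\sqrt t\,[\varphi(w)-w\bar\Phi(w)],\qquad \partial_t\Gamma=\frac{w\varphi(w)}a,\qquad \partial_a\Gamma=-2\bar\Phi(w).$$
The function $w\varphi(w)$ increases on $[0,1]$ and decreases afterwards. So the only possible local maximum with $t>0$ is at $t=\varphi(w)^2$, where $w<1$ solves $w\varphi(w)=a$. Its value is $\varphi(w)[\varphi(w)-2w\bar\Phi(w)]$. This value has derivative $-2\bar\Phi(w)<0$ in $a$, and changes sign at $w=w_0$.

Thus a maximizer is $t^*(a)=\varphi(w)^2$ for $a\le w_0\varphi(w_0)$, and $t^*(a)=0$ beyond. Both $H$ and $t^*$ are bounded, nonincreasing and supported in $[0,1]$. The substitution $a=w\varphi(w)$ gives $\int t^*=J$. The formulas above give $t^*=H-aH'$ almost everywhere, so integration by parts yields $\int H=J/2$.

By scaling, for all $t_i\ge0$ and $\delta>0$,
$$\Gamma(a_i,t_i)\le\delta H(a_i/\delta)+t_i/\delta,$$
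with equality at $t_i=\delta^2t^*(a_i/\delta)$. Take $\delta=(\theta/(\kappa J))^{1/3}$. When $\langle t_i\rangle=\theta$, averaging and applying (10) bounds the gain by $(\frac32+o(1))\kappa J\delta^2$. By Proposition 1, this is the claimed upper bound.

For the lower bound, fix $\eta\in(0,1)$, take $\delta=(1-\eta)(\theta/(\kappa J))^{1/3}$, and use the values $t_i$ that give equality. Then $\langle t_i\rangle\sim\kappa J\delta^3$, which is eventually below $\theta$, and $\langle\Gamma(a_i,t_i)\rangle\sim\frac32\kappa J\delta^2$. The corresponding $\tau_i=\alpha^2t_i/(1-\alpha^2)$ eventually lie in $[0,1]$ and sum to at most $q$. Increasing them until they sum to $q$ cannot lower the gain. Apply Proposition 1 and let $\eta\to0$.

*Part 1.* Reveal the projection of $g$ onto $\operatorname{span}(v,\gamma_1,\dots,\gamma_q)$, which can only help the strategy. The projection matrix is $P=vv^\top+P'$, where $P'$ projects onto a uniformly random $q$-dimensional subspace of $v^\perp$. So $P_{ii}$ is distributed as $v_i^2+(1-v_i^2)\rho$, where $\rho\sim\mathrm{Beta}(\frac q2,\frac{D-1-q}2)$.

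Let $V=\sqrt{D\rho}\,\sigma|Z|/\alpha$, with $Z$ independent of $\rho$. Then $\mathbb EV^2=\theta D/(D-1)$ and $\mathbb EV^4=O(\theta^2)$. Fix $\eta\in(0,1)$. By the computation in Appendix A.5 and the inequality $\sqrt{v_i^2+\rho}\le|v_i|+\sqrt\rho$, the gain is at most
$$\mathbb E\big\langle(V-(1-\eta)a_i)_+\big\rangle+\langle a_i\rangle\,\mathbb E(\sigma|Z|/\alpha-\eta)_+ .$$
Since $\langle a_i\rangle\le1$ and $(y-\eta)_+\le y^2/(4\eta)$, the second term is at most $\theta/(4\eta q)=o(\theta)$.

The first term equals $\mathbb E\int_0^VF_D\big(y/(1-\eta)\big)\,dy$. By (3), $F_D(t)\le(\kappa+\eta)t+C_\eta t^2+O(D^{-1/2})$ for all $t\ge0$, where $C_\eta$ depends only on $\eta$ and $F$. So the first term is at most
$$\frac{\kappa+\eta}{2(1-\eta)}\,\mathbb EV^2+O(\theta^{3/2})+O\big(\sqrt{\theta/D}\big).$$
Both error terms are $o(\theta)$. Letting $\eta\to0$ completes the proof. ∎

### A.7 Proof of Theorem 4

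After reflecting coordinates, we may assume $m\ge0$, so that $\hat g^0$ is constant on each band. Let $\pi$ be a permutation preserving each band. Applying $\pi$ to both $g$ and the random signs permutes the whole run. Hence the law of $g_I^\top(\hat g-\hat g^0)$ is unchanged when $g$ is replaced by $g\circ\pi$. We may therefore take $\pi$ uniformly random and independent of the signs.

For a fixed $A$, the sum $\sum_{i\in A}g_{\pi(i)}^2$ splits into independent sums, each sampled without replacement from one band. Hoeffding [18, Theorem 4] shows that the expectation of a continuous convex function of such a sum is at most its value under sampling with replacement. Together with (8) and the band conditions, this gives (7) with $\nu'=\nu$. By Lemma 2,
$$\mathbb E\,g^\top s-g^\top\operatorname{sign}(m)\ge m^\top s^0+\frac{(1-\varepsilon)B}L-\|m\|_1-c^\top(g-m).$$

The ranges of $m_i$ over the bands have total length at most $\beta$, and each band has at most $2n$ elements. Therefore
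$$\sum_{i\in I}m_i(m_i-\hat g_i^0)\le2n\beta^2\le6B/K,$$
and so
$$m^\top s^0+\frac{(1-\varepsilon)B}L\ge\frac{k\beta^2-(\varepsilon+6/K)B}L+\sum_{i\notin I}|m_i| .$$
This is the right side of (9) with $r=1$ and $\varepsilon+6/K$ in place of $\varepsilon$. The deterministic estimates in Appendix A.4 bound it below by $\|m\|_1+(1-C\sqrt\nu/K)G$.

Finally, $c$ is supported on $I$ and $|c_i|\le1$. Hence
$$\sigma\|c\|_2\le\sigma\sqrt{2KN}=\sqrt{2K/q}\;B/b\le3G/K^3. \qquad ∎$$
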